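\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\def\P{{\mathbb P}}

\begin{document}
\title{Boolean functions: a short proof of the Li--M\'edard theorem on low and high noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a dimension $n$ and an exponent $\alpha>1$, and consider the Boolean functions $f$ on $\{0,1\}^n$ of a given mean. Li and M\'edard showed that the noisy moment $\E(T_\epsilon f)^\alpha$ is maximized by the lexicographic function when $\epsilon$ is small enough, and by a function of largest degree-1 Fourier weight when $\epsilon$ is close enough to $1/2$. Their proof quotes Harper's edge-isoperimetric theorem with its equality cases. We give a short proof that quotes nothing beyond Taylor's formula. Its main step is a reflection argument, which yields Harper's theorem and the equality cases in one induction. We also determine the maximizers, for every mean, when $n$ and $0<\epsilon<1/2$ are fixed and $\alpha$ is large enough.
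\end{abstract}

\section{Introduction}

Let $f:\{0,1\}^n\to\{0,1\}$, and let $T_\epsilon f(x)$ be the probability that $f$ equals $1$ after each bit of $x$ is flipped independently with probability $\epsilon$. Li and M\'edard \cite{LM} asked for the functions of given mean that maximize $\E(T_\epsilon f)^\alpha$, where $\alpha>1$. Their main theorem \cite[Theorem 3.1]{LM} treats $\epsilon$ sufficiently near $0$ or $1/2$, with $n$ and $\alpha$ fixed. The purpose of this note is to prove that theorem from the definitions, in about a page.

\textbf{Noise stability}. Near $\epsilon=0$ the moment is governed by the edge boundary of the support of $f$, and near $\epsilon=1/2$ by the degree-1 Fourier weight. We take this idea from \cite{LM}; for the agreement probability of balanced functions it is due to Mossel and O'Donnell \cite{MO}. In \cite{LM} it is carried out by differentiating along the noise semigroup, using the generator and the Fourier formula for total influence. We read the same two coefficients directly from the transition probabilities.

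Much more is now known for balanced functions. After the proofs of the Courtade--Kumar conjecture (see, e.g., \cite{Chen,KT}), dictators were shown to be optimal at every noise level for $1<\alpha<2$ by Yu \cite{Yu}, and for $1<\alpha\le 9$ in \cite{HO}. These results are far harder, and they do not cover the arbitrary means and exponents considered here.

\textbf{Edge isoperimetry}. The difficult part of the theorem is the fact that, up to isometry, lexicographic sets are the \emph{only} sets of least edge boundary for their size. This fact is quoted in \cite{LM}. Uniqueness matters, because a first-order expansion cannot compare two sets with equal boundaries.

The edge-isoperimetric problem was solved by Harper \cite{Har}, Lindsey \cite{Lin}, Bernstein \cite{Ber} and Hart \cite{Hart}. The classical inductive proofs need a separate numerical lemma about the number $F(m)$ of edges in the lexicographic set of size $m$, such as Hart's inequality $F(a+b)\ge F(a)+F(b)+\min\{a,b\}$. The compression proof \cite{Book,Fil} iterates compressions in all directions and then examines the compressed sets. The equality cases are usually left to an inspection of these proofs, as in \cite[Section 1]{EKL}.

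We keep the outline of Harper and Bernstein (see \cite[Chapter 1]{Book}): cut the set into two sections, and move the smaller section next to the larger. The step that we have not seen elsewhere is to put it in the \emph{opposite corner} of the larger section's facet. No edges are lost, and connectivity then gives a contradiction. This removes the numerical lemma, uses no iteration, and leaves no equality cases to trace. Reductions to a subcube, like the one below, also drive the stability theorem of Ellis, Keller and Lifshitz \cite{EKL}.

\textbf{Large exponents}. For fixed $n$ and $\epsilon$ and large $\alpha$, \cite[Theorem 3.3]{LM} states that initial segments of the simplicial order are optimal. The proof is written out for complete Hamming balls, and it uses a shifting theorem \cite[Theorem 3.2]{LM}. As a supplement, independent of the main proof, we replace the shifting by a translation and resolve the ties that occur for other sizes. The idea of comparing the largest values of $T_\epsilon f$ comes from \cite{MO,LM}.

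Section \ref{sec:noise} fixes notation. Section \ref{sec:main} proves the main theorem and then the result for large exponents. Section \ref{sec:disc} comments on their scope.

\section{Noise operator and edge boundary}\label{sec:noise}

The cube $Q_n=\{0,1\}^n$ carries the uniform measure and addition modulo $2$.

\begin{defn}
For $0\le\epsilon\le1/2$ and $f:Q_n\to\R$, put $T_\epsilon f(x)=\E f(x+Z)$, where the bits of $Z$ are independent and equal $1$ with probability $\epsilon$.
\end{defn}

Note that $\E T_\epsilon f=\E f$. The constant $1$ and the functions $\chi_i(x)=(-1)^{x_i}$ are orthonormal. The \emph{degree-1 Fourier weight} of $f$ is $W_1(f)=\sum_{i=1}^n\hat f(i)^2$, where $\hat f(i)=\E(f\chi_i)$.

Two strings are joined by an edge if they differ in exactly one bit. A \emph{facet} is a set $\{x:x_i=c\}$; it is a copy of $Q_{n-1}$. An \emph{isometry} is a permutation of the coordinates followed by a translation. Two sets are \emph{isometric} if an isometry maps one onto the other, and two Boolean functions are isometric if their supports are. Isometric functions have the same value of $\E(T_\epsilon f)^\alpha$.

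For $S\subseteq Q_n$, let $e(S)$ be the number of edges inside $S$, and let $\partial S$ be the set of edges with exactly one end in $S$. Counting edge ends gives $n|S|=2e(S)+|\partial S|$.

\begin{defn}
A set $S\subseteq Q_n$ is \emph{optimal} if it minimizes $|\partial S|$, or equivalently maximizes $e(S)$, among the subsets of $Q_n$ of its size.
\end{defn}

The complement of an optimal set is optimal, since complementation preserves the boundary.

Read strings as binary numerals with leading bit $x_1$. The \emph{lexicographic set} of size $m$ is $L_m=\{0,1,\dots,m-1\}$, and its indicator is the \emph{lexicographic function}. We use two properties.
\begin{itemize}
\item[(a)] The last $m$ strings of the cube form a set isometric to $L_m$. Indeed, flipping all bits reverses the order.
\item[(b)] A set isometric to $L_m$ meets each facet in a connected or empty set. Indeed, changing a $1$ to a $0$ never leaves $L_m$, so within $L_m\cap\{x_i=c\}$ we can clear the bits other than $x_i$ one at a time.
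\end{itemize}

\section{Main results}\label{sec:main}

At $\epsilon=0$ and at $\epsilon=1/2$, all Boolean functions of the same mean have the same moment. The following statement therefore contains \cite[Theorem 3.1]{LM}.

\begin{thm}[Li--M\'edard]\label{thm:main}
For every $n\ge1$ and $\alpha>1$ there is $\delta=\delta(n,\alpha)>0$ with the following property. Suppose that $f$ maximizes $\E(T_\epsilon f)^\alpha$ among the Boolean functions on $Q_n$ with the same mean.
\begin{enumerate}
\item If $0<\epsilon<\delta$, then $f$ is isometric to the lexicographic function.
\item If $1/2-\delta<\epsilon<1/2$, then $f$ maximizes $W_1$ among the Boolean functions with the same mean.
\end{enumerate}
If $\E f=1/2$, then in both cases $f$ is isometric to the dictator $x\mapsto x_1$.
\end{thm}

We first prove the edge-isoperimetric theorem with its equality cases.

\begin{lem}\label{lem:harper}
Every optimal set $S\subseteq Q_n$ is isometric to $L_{|S|}$. In particular, lexicographic sets are optimal.
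\end{lem}

\begin{proof}
We use induction on $n$, the case $n=1$ being clear. Let $n\ge2$ and $q=2^{n-2}$. By (a) we may pass to the complement, so assume that $|S|\le 2q$. If $S$ lies in a facet, it is optimal there and induction finishes the proof. Suppose that it lies in no facet.

Write $S=(\{0\}\times A)\cup(\{1\}\times B)$. Flipping $x_1$ if necessary, we have $a=|A|\ge b=|B|\ge1$. By induction,
\begin{equation}\label{eq:sections}
e(S)=e(A)+e(B)+|A\cap B|\le e(L_a)+e(L_b)+b .
\end{equation}
The set with sections $L_a$ and $L_b$ attains this bound, so equality holds. Hence $A$ is optimal and $B\subseteq A$. By induction, after an isometry of the last $n-1$ coordinates, $A=L_a$. Then $a>q$, since otherwise $S$ would lie in the facet $\{x_2=0\}$.

Let $R$ consist of the last $b$ strings of $Q_{n-1}$, and put $C=L_a\setminus L_q$. Since $a+b\le2q$, the sets $C$ and $R$ are disjoint nonempty subsets of the facet of $Q_{n-1}$ opposite to $L_q$. Each point of $R$ has exactly one neighbour in $L_q$. So, if $t$ edges join $C$ to $R$, then (a) gives
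\[
e(L_a\cup R)=e(L_a)+e(L_b)+b+t=e(S)+t .
\]
As $S$ is optimal and $|L_a\cup R|=|S|$, we conclude that $t=0$ and that $L_a\cup R$ is optimal in $Q_{n-1}$. By induction it is isometric to a lexicographic set. But it meets a facet in the disconnected set $C\cup R$, contradicting (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f$ be any Boolean function, with support $S$ and mean $\mu$; we may assume $0<\mu<1$. There are finitely many such functions, so the error terms below are uniform in $f$.

\emph{Low noise.} Let $d(x)$ be the number of neighbours $y$ of $x$ with $f(y)\ne f(x)$. Two or more bits are flipped with probability $O(\epsilon^2)$, so $\P(f(x+Z)\ne f(x))=d(x)\epsilon+O(\epsilon^2)$. Thus $(T_\epsilon f(x))^\alpha$ is $1-\alpha d(x)\epsilon+O(\epsilon^2)$ on $S$, and is $O(\epsilon^\alpha)=o(\epsilon)$ off $S$. Averaging over $x$,
\begin{equation}\label{eq:low}
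\E(T_\epsilon f)^\alpha=\mu-\alpha2^{-n}|\partial S|\,\epsilon+o(\epsilon).
\end{equation}
For small $\epsilon>0$ every maximizer therefore has optimal support, and Lemma \ref{lem:harper} gives part 1.

\emph{High noise.} Put $\rho=1-2\epsilon$ and $\ell=\sum_i\hat f(i)\chi_i$. Since
\[
\P(x+Z=y)=2^{-n}\prod_{i=1}^n\big(1+\rho\chi_i(x)\chi_i(y)\big),
\]
we have $T_\epsilon f-\mu=\rho\ell+O(\rho^2)$. The left side has mean zero, and $\E\ell^2=W_1(f)$. Taylor's formula for $s\mapsto s^\alpha$ at $\mu$ gives
\begin{equation}\label{eq:high}
\E(T_\epsilon f)^\alpha=\mu^\alpha+\frac{\alpha(\alpha-1)}2\mu^{\alpha-2}W_1(f)\,\rho^2+O(\rho^3).
\end{equation}
For small $\rho>0$ every maximizer therefore maximizes $W_1$, which is part 2.

\emph{Balanced functions.} Let $\mu=1/2$. The set $L_{2^{n-1}}$ is a facet, which settles low noise. For high noise, $1/4-W_1(f)=\E(f-1/2-\ell)^2\ge0$, with equality for the dictator. If equality holds, then $f=1/2+\ell$, so flipping $x_i$ changes $f$ by $\pm2\hat f(i)$. Hence each $\hat f(i)$ is $0$ or $\pm1/2$. Their squares sum to $1/4$, so $f=(1\pm\chi_i)/2$ for some $i$.
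\end{proof}

\begin{rmk}
If $k\ge2$ players apply $f$ to independently corrupted copies of one uniform string, they agree with probability $\E(T_\epsilon f)^k+\E(T_\epsilon(1-f))^k$. Passing from $f$ to $1-f$ changes neither $|\partial S|$ nor $W_1$. Adding the expansions for $f$ and $1-f$ shows that Theorem \ref{thm:main} holds for this probability too, as in \cite{MO,LM}.
\end{rmk}

We turn to large exponents. The \emph{simplicial order} lists strings by increasing weight $|x|=\sum_ix_i$. Among strings of equal weight, $x$ precedes $y$ if $x$ has a $1$ in the first place where they differ. Let $H_m$ consist of the first $m$ strings. Flipping all bits and reversing the coordinates turns this order into the one used in \cite{LM}.

\begin{thm}\label{thm:large}
Fix $n\ge1$, $0<\epsilon<1/2$ and $0\le m\le2^n$. For all sufficiently large $\alpha$, a Boolean function of mean $m2^{-n}$ maximizes $\E(T_\epsilon f)^\alpha$ among those of that mean if and only if its support is isometric to $H_m$.
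\end{thm}

\begin{proof}
Let $S$ be a set of size $m$ that is not isometric to $H=H_m$, and put $u=T_\epsilon1_S$ and $v=T_\epsilon1_H$. After replacing $S$ by an isometric copy, we shall find $D\subsetneq Q_n$ such that
\begin{equation}\label{eq:D}
u=v\ \text{ on }D,\qquad \max_{x\notin D}u(x)<\max_{x\notin D}v(x).
\end{equation}
Then $\E u^\alpha<\E v^\alpha$ for large $\alpha$. This suffices, since there are finitely many sets $S$.

Translate $S$ so that $u$ is largest at $0$. In $u(0)=\sum_{y\in S}\epsilon^{|y|}(1-\epsilon)^{n-|y|}$ the summand strictly decreases with $|y|$, so $u(0)\le v(0)$. If this is strict, take $D=\emptyset$.

Otherwise there is $k$ such that $S$ and $H$ both contain all strings of weight below $k$ and none of weight above $k$. In particular $1_S$ is nonincreasing in each coordinate. So is $u$, by a standard observation that is also used in \cite{LM}: if $x_i=0$ and $\be_i$ is the $i$-th unit vector, then
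\[
u(x)-u(x+\be_i)=(1-2\epsilon)\,\E\big[1_S(x+Z)-1_S(x+Z+\be_i)\,\big|\,Z_i=0\big]\ge0 .
\]
Permute the coordinates of $S$ so that $u(\be_1)\ge\dots\ge u(\be_n)$.

A \emph{$j$-block} is the set of strings of weight $k$ with prescribed first $j$ bits. Let $j$ be least such that $S$ and $H$ have different numbers of points in some $j$-block. Since $|S|=|H|$ and $S\neq H$, we have $1\le j\le n$. Take $D=\{x:x_j=\dots=x_n=0\}$. The Hamming distance from a point of $D$ is constant on each $(j-1)$-block, so $u=v$ on $D$.

Within each $(j-1)$-block, $H$ takes the strings with $y_j=1$ first. Thus $S$ has at most as many such strings as $H$ in each of these blocks and, by the choice of $j$, fewer in at least one. A string $y$ of weight $k$ is at distance $k-1$ from $\be_j$ if $y_j=1$, and at distance $k+1$ otherwise. Hence $u(\be_j)<v(\be_j)$. Every $x\notin D$ has $x_i=1$ for some $i\ge j$, so
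\[
u(x)\le u(\be_i)\le u(\be_j)<v(\be_j).
\]
As $\be_j\notin D$, this proves \eqref{eq:D}.
\end{proof}

\begin{rmk}\label{rmk:even}
For $m=2^{n-1}$, the maximizer in Theorem \ref{thm:large} is, up to isometry, majority on $n$ bits if $n$ is odd and on $n-1$ bits if $n$ is even. Theorem 3.3 of \cite{LM} also asserts that every balanced function vanishing below weight $n/2$ is a maximizer. That clause fails for even $n$. For example, when $n=2$ it includes parity. The noisy version of parity takes the values $(1\pm\rho^2)/2$ and that of a dictator takes the values $(1\pm\rho)/2$, where $\rho=1-2\epsilon$, so the dictator wins by strict convexity.
\end{rmk}

\section{Discussion}\label{sec:disc}

The whole proof of Theorem \ref{thm:main} consists of Lemma \ref{lem:harper}, the expansions \eqref{eq:low} and \eqref{eq:high}, and the identification of the dictator. As in \cite{LM}, the threshold $\delta$ is not explicit, and part 2 does not identify the maximizers of $W_1$ for a general mean. The dependence of $\delta$ on $\alpha$ cannot be removed: by Remark \ref{rmk:even}, for $n\ge3$ and any fixed $0<\epsilon<1/2$, the dictator ceases to be optimal once $\alpha$ is large. We have not treated the torus and tree models of \cite{LM}.

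\end{document}
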